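# Nearly Tight Sample Limits for Near-Deterministic MDPs with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizable Episodic Memory (GEM; Hu et al., 2021) comes with an asymptotic loss bound of $2\mu H$, where $H=1/(1-\gamma)$ and $\mu$ bounds the excess of the best feasible return over the optimal value. We determine how far any algorithm can improve this guarantee with finite data. Consider $S\ge H\ge2$ states, $A\ge2$ actions, known rewards in $[0,1]$, and $SAn$ generative-model samples, with $n$ at least logarithmic. Up to logarithmic factors, the minimax loss is

$$\min\left\{H,\ \frac{\mu H^2}{Kn^2}+\min\left\{\mu H,\ \frac{H^2}{n}+H\sqrt{\frac{\mu}{n}}\right\}\right\},$$

where $K=1$ for uniform sampling and $K=A$ for adaptive sampling. Output policies may depend on history, a freedom used only by our adaptive upper bound. For small $\mu$, the loss first falls as $1/n^2$ and then stays at the order of GEM's bound until $n\approx H/\mu$. When $S\ge A$, the limiting height of this plateau is exactly $(1-1/A)\mu H$.

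## 1. Introduction

Episodic control aims to learn from little experience by reusing the best outcomes in memory (Blundell et al., 2016; Zhu et al., 2020). This is sound in a deterministic environment, where every recorded outcome can be repeated. To go beyond that case, Hu et al. (2021) introduced *near-deterministic* MDPs, in which no feasible trajectory beats the optimal value by more than $\mu$. Their Theorem 3 bounds the limiting loss of tabular GEM by $2\mu H$.

However, an asymptotic bound says nothing about sample efficiency, which is the reason to use episodic memory. General MDP theory does not fill the gap. It needs about $H/\mu^2$ samples per state-action pair to reach loss $\mu H$ (Li et al., 2020), a number that diverges as the environment approaches determinism.

We characterize the whole learning curve. Table 1 shows the result.

| Average samples per pair, $n$ | Minimax loss |
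|---|---|
| up to $\sqrt{H/K}$ | $\mu H^2/(Kn^2)$ |
| from $\sqrt{H/K}$ to $H/\mu$ | $\mu H$ |
| from $H/\mu$ to $H^2/\mu$ | $H^2/n$ |
| beyond $H^2/\mu$ | $H\sqrt{\mu/n}$ |

*Table 1. Theorem 1 up to logarithms, for $\mu\le1/H$, $S\ge H$ and $n$ at least logarithmic. Uniform sampling has $K=1$ and adaptive sampling has $K=A$.*

We make three contributions, all for finite MDPs with a generative model.

1. We prove lower bounds for every learner and match them up to logarithms. For $S\ge H$ and small $\mu$, reaching GEM's accuracy up to logarithms takes about $SA\sqrt H$ uniform samples. Adaptive sampling with history-dependent policies reduces this to about $SA+S\sqrt{AH}$.
2. For $S\ge A$, we identify $1-1/A$ as the infimum of the constants in front of $\mu H$ that are attainable with a sample size independent of $\mu$.
3. We show that greedily following the best path through memory is suboptimal. It can need order $H$ samples per pair to reach loss $O(\mu H)$, whereas a trimmed average needs about $\sqrt H$.

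## 2. Preliminaries

An MDP has $S$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, an unknown kernel $P$, and discount $\gamma\in[1/2,1)$. Policies may be randomized and history-dependent. Write

$$\operatorname{loss}(\pi)=\max_s\{V^*(s)-V^\pi(s)\},\qquad \operatorname{gap}(s,a)=V^*(s)-Q^*(s,a).$$

Telescoping gives

$$V^*(s)-V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\operatorname{gap}(s_t,a_t).\tag{1}$$

### 2.1 Near-Deterministic MDPs

The best feasible return solves

$$Q_{\max}(s,a)=r(s,a)+\gamma\max_{y\in\operatorname{supp}P(\cdot|s,a)}V_{\max}(y),\qquad V_{\max}(s)=\max_aQ_{\max}(s,a).$$

**Definition 2.1** (Hu et al., 2021). An MDP is *$\mu$-near-deterministic* if $Q_{\max}\le Q^*+\mu$ at every pair.

We take $0<\mu\le H$. The choice $\mu=H$ includes all MDPs. Every possible successor $y$ of $(s,a)$ satisfies

$$r(s,a)+\gamma V^*(y)\le Q_{\max}(s,a)\le Q^*(s,a)+\mu,\tag{2}$$

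$$\mathbb E_{s'\sim P(\cdot|s,a)}\big(V^*(y)-V^*(s')\big)_+\le2\mu.\tag{3}$$

To see (3), bound $\gamma(V^*(y)-V^*(s'))_+$ by $Q_{\max}(s,a)-r(s,a)-\gamma V^*(s')$, whose mean is at most $\mu$.

We also use $V_{\max}$ as a shaping potential (Ng et al., 1999). Define

$$g(s,a)=V_{\max}(s)-Q_{\max}(s,a),\qquad z(s,a,s')=Q_{\max}(s,a)-r(s,a)-\gamma V_{\max}(s').$$

Then $g\ge0$, $z\in[0,H]$ on the support, and $\bar z=\mathbb E_{s'}z\le\mu$. Telescoping again gives

$$V_{\max}(s)-V^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t(g+\bar z)(s_t,a_t).\tag{4}$$

### 2.2 Sampling Models

A query to $(s,a)$ returns an independent draw from $P(\cdot|s,a)$. A *uniform* learner queries every pair $n$ times. An *adaptive* learner makes at most $SAn$ sequentially chosen queries. Both know $\mu$. Adaptive queries can simulate trajectories, so our adaptive lower bounds also cover learners that use trajectories.

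Let $\mathcal E_{\rm unif}(n)$ and $\mathcal E_{\rm adapt}(n)$ be the infima of the losses that such learners can guarantee with probability at least $9/10$ on every $\mu$-near-deterministic MDP. Throughout,

$$L=\lceil\ln(100\,SAHn)\rceil,$$

and $c,C$ denote positive universal constants that may change between lines.

## 3. Planning with a Finite Memory

### 3.1 Overview

By (2), a recorded successor can never make an action look much better than it is. Best-path planning uses only this fact. Inequality (3) says more: a typical successor of a pair is nearly as good as any other. Our two optimal methods exploit this relation between successors, the first through averaging and the second through explicit updates.

### 3.2 Best-Path Planning

Let $Y(s,a)$ be the set of recorded successors of $(s,a)$. The value of the best path assembled from stored transitions solves

$$Q^{\rm bp}(s,a)=r(s,a)+\gamma\max_{y\in Y(s,a)}V^{\rm bp}(y),\qquad V^{\rm bp}(s)=\max_aQ^{\rm bp}(s,a).$$

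This idealizes planning over combined trajectories, as in Zhu et al. (2020). It differs from GEM's stochastic update, which averages its targets.

Put $\beta=2\mu L/n$ and $B=\mu+H\beta$. Besides the greedy policy, we use the sparsemax policy (Martins & Astudillo, 2016)

$$\pi(a|s)=\big(Q^{\rm bp}(s,a)-\lambda_s\big)_+/B,\tag{5}$$

where $\lambda_s$ makes the probabilities sum to one.

### 3.3 Trimmed Backups

Let $s'_1,\dots,s'_n$ be the samples of $(s,a)$, and let $\operatorname{Top}$ average the $n-3L$ largest of $n$ numbers. The *trimmed planner* acts greedily with respect to the solution of

$$\hat Q(s,a)=r(s,a)+\gamma\operatorname{Top}\big(\hat V(s'_1),\dots,\hat V(s'_n)\big),\qquad\hat V(s)=\max_a\hat Q(s,a).$$

The operator is a monotone $\gamma$-contraction and does not use $\mu$.

### 3.4 Sideways Propagation

Suppose an agent plans to reach $y$ but repeatedly lands in states whose values are known to be low. By (3), this is evidence that $y$ also has low value. The correction then benefits every action whose plan relies on $y$.

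The *sideways learner* first draws $\lfloor n/2\rfloor$ samples per pair and computes $V^{\rm bp}$. For this learner, set $\beta=2\mu L/\lfloor n/2\rfloor$, $B=\mu+H\beta$, and

$$f_0=V^{\rm bp}+H\beta,\qquad\mathcal D=\{2^j\mu:\ j\ge0,\ 2^j\mu\le B\},\qquad J=|\mathcal D|,$$

$$m=\min\{\lfloor H\rfloor,\lfloor An/(10L)\rfloor\},\qquad\Lambda=68J(m\mu+B).$$

Its memory holds a table $f$ and, for each $d\in\mathcal D$, a ceiling $u_d$ and a counter $N_d$ at every state. Initially $f=u_d=f_0$ and $N_d=0$.

**Algorithm 1: One step from state $s$**

1. Choose $a$ and $y\in Y(s,a)$ to maximize $q=r(s,a)+\gamma f(y)$.
2. Play $a$, observe $s'$, and set $X=\min\{B,(f(y)-f(s'))_+\}$.
3. Set $f(s)\leftarrow\min\{f(s),q+\beta\}$.
4. For each $d\in\mathcal D$, set $N_d(y)\leftarrow\big(N_d(y)+\mathbf 1\{d\le X<2d\}-8\mu/d\big)_+$. If $N_d(y)\ge L$, reset it to zero, decrease $u_d(y)$ by $d/2$, and set $f(y)\leftarrow\min\{f(y),u_d(y)\}$.

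The *charge* of a step is $X$ plus the decrease in $\sum_xf(x)$. A *run* executes consecutive steps along a trajectory. It *fails* and stops after any step at which its total charge exceeds $\Lambda$ or some $f(x)$ falls below $f_0(x)-B$. It *succeeds* if it completes $m$ steps without failing.

**Training.** Treat the states in turn. From each state, repeat runs until its successes outnumber its failures by $2L$. Carry the memory from run to run, and save a copy at the start of each run. If $5SL$ runs are reached in total, stop and output any policy. The total number of samples is at most $SAn$.

**Output policy.** At the current state, load a uniformly random copy among those saved for that state, and execute one run. Then discard the modified memory and repeat from the state reached.

## 4. Theoretical Analysis

We first state the minimax rate, then the exact height of the plateau, and finally the guarantees of the individual methods. Proofs are in Appendices A and B.

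### 4.1 Minimax Loss

Define

$$\Psi=\min\left\{\mu H,\ \frac{H^2}n+H\sqrt{\frac\mu n}\right\},\qquad\Phi_K=\min\left\{H,\ \frac{\mu H^2}{Kn^2}+\Psi\right\}.$$

**Theorem 1.** If $S\ge H$ and $n\ge12L$, then

$$c\,\Phi_1\le\mathcal E_{\rm unif}(n)\le CL^2\Phi_1,\qquad c\,\Phi_A\le\mathcal E_{\rm adapt}(n)\le CL^3\Phi_A.$$

### 4.2 Exact Threshold

**Theorem 2.** If $S\ge A$ and $n\le H/(8SA\mu)$, then

$$\mathcal E_{\rm adapt}(n)\ge\Big(1-\frac1A\Big)\frac{\mu H}{1+\mu}.$$

For every $S$ and $n\ge L$, policy (5) gives

$$\mathcal E_{\rm unif}(n)\le\Big(1-\frac1A\Big)\mu H\Big(1+\frac{2HL}n\Big).$$

Fix $S\ge A$ and $H$. Any constant above $1-1/A$ in front of $\mu H$ is therefore attainable with a sample size independent of $\mu$. Any smaller constant requires $\Omega(1/\mu)$ samples as $\mu\to0$.

### 4.3 Guarantees for the Three Methods

**Theorem 3.** If $n\ge12L$, then with probability at least $9/10$ the deterministic stationary policy of the trimmed planner has loss at most

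$$\min\left\{\mu H+C\mu\Big(1+\frac{H^2L^2}{n^2}\Big),\ \ C\Big(\frac{H^2L}n+H\sqrt{\frac{\mu L}n}\Big)\right\}.$$

**Theorem 4.** If $n\ge12L$, then with probability at least $9/10$ the history-dependent policy of the sideways learner has loss at most

$$C\ln(2H)\Big(\mu H+\frac{\mu H^2L^2}{An^2}\Big).$$

Since every loss is at most $H$, these two results give the upper bounds of Theorem 1. The adaptive learner runs whichever method has the better guarantee.

**Theorem 5.** If $n\ge L$, the greedy best-path policy has loss at most $\mu H+2\mu H^2L/n$ with probability at least $9/10$. Conversely, suppose $S\ge H$, $\mu\le1/H$ and $12L\le n\le H/16$. On some $\mu$-near-deterministic MDP, its loss is at least $c\mu H^2/n$ with probability at least $1/2$.

## 5. Hard Instances

### 5.1 Hidden Exits

The first family produces the $1/n^2$ term. An unobserved exit of probability about $1/n$ can hide a value difference of $\mu H/n$, even though the MDP is $\mu$-near-deterministic. We make the agent pay this difference about $H/(Kn)$ times.

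Let $K\in\{1,A\}$ and set

$$p=\frac1{64n},\qquad\ell=64Kn,\qquad\Delta=\min\{pH\mu,\ \ell/2\}.$$

Assume $S\ge H\ge24\ell$. Choose $w=2^h$ with $S/8<w\le S/4$. Rewards are listed after subtracting $1/2$, which changes neither losses nor near-determinism. The reference MDP $M_0$ has four parts.

- **Tree.** A deterministic binary tree has root $o$, depth $h$ and zero rewards. Action 1 moves left and the others move right.
- **Leaves.** Each leaf has zero reward. An action $a\le K$ moves to $e_1$ with probability $1/\ell$ and otherwise stays. An action $a>K$ moves to $e_1$ surely.
- **Chain.** The deterministic chain $e_1\to\dots\to e_\ell\to o$ has reward $-b$ per step, where $b\sum_{i=0}^{\ell-1}\gamma^i=\gamma^{\ell+h+1}\Delta$.
- **Goal.** An absorbing goal has reward $\Delta/H$.

These parts use $2w+\ell\le S$ states, and the remaining states are absorbing. The rewards are admissible because $b\le\Delta/\ell\le1/2$.

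For a leaf $x$ and an action $a\le K$, the MDP $M_{x,a}$ differs from $M_0$ only at $x$. There, action $a$ moves to the goal with probability $p$ and otherwise stays. The other actions $a'\le K$ stay surely.

The special leaf can be recognized either by finding its one rare exit to the goal or by noticing that the exits to $e_1$ are missing. Both tests cost about $Kn$ samples per leaf.

### 5.2 Hidden Failures

The second family adapts the self-loop construction of Azar et al. (2013). It has $S-1$ states of reward one and an absorbing state of reward zero. Each rewarding state $s$ has a hidden action $a_s$ that *fails*, moving to the absorbing state, with probability $p$. Every other action fails with probability $p+\alpha$. Without a failure, the agent stays at $s$. Different choices of $p$ and $\alpha$ give the plateau and the two later regimes.

## 6. Related Work

**Episodic Control.** Maxima over stored outcomes appear in Blundell et al. (2016), Zhu et al. (2020) and Hu et al. (2021), and in the offline method of Ma et al. (2022). Wang et al. (2024) study the convergence of related multi-step operators. Abraham et al. (2026) bound the false penalties that multi-step inequalities cause under stochastic dynamics. These analyses concern particular updates, whereas our minimax lower bounds concern all learners.

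**Learning with a Generative Model.** For general MDPs, the minimax loss is $\min\{H,\sqrt{H^3/n}\}$ up to logarithms (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). Zurek & Chen (2026) settle the nonadaptive sample complexity up to constants. Theorem 1 recovers the general rate at $\mu=H$. Al Marjani & Proutiere (2021) use adaptive sampling for instance-dependent guarantees. Here adaptivity improves the worst case over the class.

**Variance-Dependent Bounds.** The closest results that interpolate between deterministic and stochastic environments are the regret bounds of Zanette & Brunskill (2019) and Zhou et al. (2023). Our last two regimes have the form familiar from that work. Its additive terms do not shrink with the stochasticity, so it does not yield loss proportional to $\mu$ at a sample size independent of $\mu$. The $1/n^2$ regime, its dependence on adaptivity, and the exact threshold are, to our knowledge, new.

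**Techniques.** Trimming is a standard tool for heavy tails (Lugosi & Mendelson, 2021). The proof of Theorem 3 adapts the leave-one-out argument of Agarwal et al. (2020) and the total-variance argument of Azar et al. (2013). Line 3 of Algorithm 1 is a real-time dynamic programming update (Barto et al., 1995), and its counters are CUSUM tests (Page, 1954). Scherrer & Lesner (2012) showed that non-stationary policies can reduce error amplification.

## 7. Conclusion

In finite near-deterministic MDPs with enough states, the order $\mu H$ of GEM's guarantee is a statistical threshold. It can be reached with about $\sqrt H$ samples per pair, while substantially improving on it takes about $H/\mu$. We leave open whether stationary policies can attain the adaptive rate, and whether the upper bounds hold without a generative model.

## References

- Abraham, A. A., Shi, L. X., and Finn, C. Long-horizon Q-learning: Accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.
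- Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- Al Marjani, A. and Proutiere, A. Adaptive sampling for best policy identification in Markov decision processes. *ICML*, 2021.
- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Barto, A. G., Bradtke, S. J., and Singh, S. P. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.
- Blundell, C. et al. Model-free episodic control. arXiv:1606.04460, 2016.
- Hu, H., Ye, J., Zhu, G., Ren, Z., and Zhang, C. Generalizable episodic memory for deep reinforcement learning. *ICML*, 2021.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
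- Lugosi, G. and Mendelson, S. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 2021.
- Ma, X. et al. Offline reinforcement learning with value-based episodic memory. *ICLR*, 2022.
- Martins, A. and Astudillo, R. From softmax to sparsemax. *ICML*, 2016.
- Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Page, E. S. Continuous inspection schemes. *Biometrika*, 1954.
- Scherrer, B. and Lesner, B. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012.
- Wang, Y. et al. Highway reinforcement learning. arXiv:2405.18289, 2024.
- Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
- Zhou, R., Zhang, Z., and Du, S. S. Sharp variance-dependent bounds in reinforcement learning. *ICML*, 2023.
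- Zhu, G., Lin, Z., Yang, G., and Zhang, C. Episodic reinforcement learning with associative memory. *ICLR*, 2020.
- Zurek, M. and Chen, Y. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

# Supplementary Material

## A. Proofs of Upper Bounds

At a given pair, $P$ and $\hat P$ denote the true and sample means over successors, and $\operatorname{Var}$ denotes the true variance.

Let $X\in[0,b]$ and $0<\lambda\le1/b$. The Chernoff method, with $e^x\le1+x+x^2$ for $x\le1$, shows that each of the two inequalities

$$\pm(\hat PX-PX)\le\lambda\operatorname{Var}X+\frac L{\lambda n}\tag{6}$$

fails with probability at most $e^{-L}$. Taking $\lambda=\theta/b$ with $\theta\le1$ gives

$$\pm(\hat PX-PX)\le\theta PX+\frac{bL}{\theta n}.\tag{7}$$

We also use Ville's inequality: a nonnegative supermartingale started at one reaches $e^L$ with probability at most $e^{-L}$.

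### A.1 Best-Path Planning

**Lemma 1.** Draw $n_0\ge L$ samples per pair and put $\beta=2\mu L/n_0$. With probability at least $1-SAe^{-L}$, every pair satisfies

$$Q^*(s,a)\le r(s,a)+\gamma\max_{y\in Y(s,a)}V^*(y)+\beta.\tag{8}$$

On this event, $Q^*-H\beta\le Q^{\rm bp}\le Q^*+\mu$.

*Proof.* The variable $Z=r(s,a)+\gamma V^*(s')-Q^*(s,a)$ has mean zero and is at most $\mu$ by (2). Markov's inequality for $\mu-Z$ gives

$$\Pr(Z<-\beta)\le(1+2L/n_0)^{-1}\le e^{-L/n_0}.$$

Independence and a union bound give (8). By (8), the best-path operator does not decrease $Q^*-H\beta$, which proves the lower bound. The upper bound follows from $Q^{\rm bp}\le Q_{\max}$. ∎

*Proof of the upper bounds in Theorems 2 and 5.* Fix a state with optimal action $a^*$. By Lemma 1,

$$\operatorname{gap}(s,a)\le Q^{\rm bp}(s,a^*)-Q^{\rm bp}(s,a)+B.$$

A greedy action therefore has gap at most $B$. For policy (5), write $\pi_a=\pi(a|s)$. Whenever $\pi_a>0$, the right side is at most $B(\pi_{a^*}-\pi_a+1)$. Hence

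$$\sum_a\pi_a\operatorname{gap}(s,a)\le B\sum_{a\ne a^*}\pi_a(1+\pi_{a^*}-\pi_a)=B\Big(1-\sum_a\pi_a^2\Big)\le B\Big(1-\frac1A\Big).$$

Both claims follow from (1). ∎

### A.2 Proof of Theorem 3

Put $\rho=HL/n$, $W=V_{\max}-V^*\in[0,\mu]$ and $\hat W=V_{\max}-\hat V$. Let $\operatorname{Low}$ average the $n-3L$ smallest sample values. It is a minimum of averages, so it is monotone and superadditive. For $X\in[0,b]$,

$$\hat PX-3Lb/n\le\operatorname{Low}(X)\le\hat PX.\tag{9}$$

The trimmed equation becomes

$$\hat W(s)=\min_a\{g(s,a)+\operatorname{Low}(z+\gamma\hat W)\},\tag{10}$$

and the output policy $\hat\pi$ attains the minimum. In particular, $\hat W\ge0$.

**Step 1: Upper bounds on $\hat W$.** Fix a deterministic optimal policy $\pi^*$ and work at the pairs $(s,\pi^*(s))$, where $W=g+\bar z+\gamma PW$. By monotonicity of (10),

$$g+\operatorname{Low}(z+\gamma U)\le U+\eta\ \text{ at all these pairs}\quad\Longrightarrow\quad\hat W\le U+H\eta.\tag{11}$$

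The function $\psi(x)=2x-x^2/\mu$ is increasing and concave on $[0,\mu]$, with $\psi(0)=0$. Thus $\gamma\psi(PW)\le\psi(\gamma PW)\le\psi(W)$. Also,

$$P\psi(W)=\psi(PW)-\operatorname{Var}(W)/\mu.$$

For $u,v>0$, the function $U=uW+v\psi(W)$ therefore satisfies

$$\gamma PU\le U-u(g+\bar z)-\gamma v\operatorname{Var}(W)/\mu.$$

We have $0\le U\le(u+v)\mu$ and $\operatorname{Var}U\le(u+2v)^2\operatorname{Var}W$. Applying (6) with $\lambda=v/(\mu(u+2v)^2)$ cancels the variance:

$$\gamma\hat PU\le U-u(g+\bar z)+\frac{\mu(u+2v)^2L}{vn}.\tag{12}$$

First take $(u,v)=(4,2)$, and let $\tau=n\bar z/L$. By Markov's inequality, $\Pr(z>\tau)\le L/n$. Two applications of (7) with $\theta=1$ show that at most $3L$ samples exceed $\tau$ and that $\hat P(z\mathbf 1\{z\le\tau\})\le3\bar z$. Both claims are trivial if $\bar z=0$. Averaging over $n-3L$ samples with $z\le\tau$ and using $n\ge12L$ gives

$$\operatorname{Low}(z+\gamma U)\le\frac n{n-3L}(3\bar z+\gamma\hat PU)\le4\bar z+\gamma\hat PU+\frac{24\mu L}n.$$

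By (11) and (12),

$$\hat W\le D:=\mu(6+56\rho).\tag{13}$$

Next take $(u,v)=(1+\theta,\theta)$ for a fixed $\theta\in(0,1/4]$. By (7), $\hat Pz\le(1+\theta)\bar z+\rho/\theta$. Using (9), (11), (12) and $\mu\le H$, we get

$$\hat W\le W+2\theta\mu+5H\rho/\theta.\tag{14}$$

**Step 2: Concentration for $\hat W$.** Let $\hat W^{s,x}$ solve (10) with the equation at $s$ replaced by $\hat W^{s,x}(s)=x$. This vector is independent of the samples drawn at $s$. By contraction, it is 1-Lipschitz in $x$ in the sup norm, and it equals $\hat W$ when $x=\hat W(s)$.

Clip it to $[0,D]$. Apply (6) with $\lambda=\theta/D$ at every pair $(s,a)$ and every $x\in\{0,D/n,\dots,D\}$. By (13), one of these clipped vectors is within $D/n$ of $\hat W$, so its variance is within $D^2/n$ of $\operatorname{Var}\hat W$. Hence

$$(P-\hat P)\hat W\le\frac\theta D\operatorname{Var}\hat W+\frac{3D}n+\frac{DL}{\theta n}.$$

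Together with (9), this gives, at every pair,

$$\gamma\operatorname{Low}(\hat W)\ge\gamma P\hat W-\xi,\qquad\xi:=\frac{\gamma\theta}D\operatorname{Var}\hat W+\frac{3DL}{\theta n}.$$

**Step 3: Summing along the learned policy.** Now work at the pairs $(s,\hat\pi(s))$, and put $G=(I-\gamma P^{\hat\pi})^{-1}$. Superadditivity in (10) yields

$$\hat W\ge g+\operatorname{Low}(z)+\gamma P\hat W-\xi.\tag{15}$$

Thus $F=D-\hat W\in[0,D]$ satisfies $F-\gamma PF\le D/H+\xi$. It follows that

$$\gamma\operatorname{Var}\hat W\le\gamma P(F^2)-(\gamma PF)^2\le\gamma P(F^2)-F^2+2D(D/H+\xi).$$

Applying $G$ gives $\gamma G\operatorname{Var}\hat W\le2D(D+G\xi)$. By the definition of $\xi$,

$$G\xi\le2\theta(D+G\xi)+3D\rho/\theta.$$

Solve for $G\xi$ using $\theta\le1/4$, and apply $G$ to (15):

$$G\big(g+\operatorname{Low}(z)\big)\le\hat W+4\theta D+6D\rho/\theta.\tag{16}$$

**Step 4: The two bounds.** By (4), $V^*-V^{\hat\pi}=G(g+\bar z)-W$. Take $\theta=1/4$ in (16), and use $\operatorname{Low}(z)\ge0$ and $\bar z\le\mu$. Then

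$$\operatorname{loss}(\hat\pi)\le\mu H+D(2+24\rho)\le\mu H+C\mu(1+\rho^2).$$

The second bound is trivial if $\rho\ge1$. Otherwise $D\le62\mu$. By (7) and (9), every pair satisfies $\operatorname{Low}(z)\ge(1-\theta)\bar z-2\rho/\theta$. Combining this with (14) and (16) gives

$$(1-\theta)G(g+\bar z)\le W+C(\theta\mu+H\rho/\theta).$$

Since $W\le\mu$, the loss is at most $C(\theta\mu+H\rho/\theta)$. Choosing $\theta=\min\{1/4,\sqrt{H\rho/\mu}\}$ proves the second bound.

We used two deterministic values of $\theta$ and at most $5S+SA+2SA(n+1)\le3SAn$ concentration events. Their total failure probability is below $1/10$. ∎

### A.3 Proof of Theorem 4

Condition on first-phase data satisfying Lemma 1. Then $V^*\le f_0\le V^*+B$. Also $B\le\mu(1+2H)$, so $J\le\log_2(5H)\le2H$. Call a step with $d\le X<2d$ a *$d$-alarm*.

**Step 1: Training preserves $f\ge V^*$.** By (8), line 3 of Algorithm 1 preserves this inequality. A first violation must therefore come from a reset with $u_d(y)<V^*(y)+d/2$.

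Consider the steps that selected $y$ since $N_d(y)$ was last zero. The ceiling $u_d(y)$ was constant until the reset, and $f(y)\le u_d(y)$ always holds. Each $d$-alarm among these steps therefore had $V^*(y)-V^*(s')\ge d/2$. Let $I_t$ indicate the latter event. The reset implies that $\sum(I_t-8\mu/d)\ge L$ over these steps.

By (3), $I_t$ has conditional mean at most $4\mu/d$. So $e^{I_t-8\mu/d}$ has conditional mean at most one. For a fixed $d$ and starting time, the product of these factors over steps selecting the same $y$ as the starting step is a supermartingale. Ville's inequality and a union bound show that a violation has probability at most $SAnHe^{-L}$. Assume from now on that none occurs during training.

**Step 2: Training terminates.** Consider the first $T$ training steps, of which $T_y$ select $y$. Since $u_d\ge V^*\ge f_0-B$, the counter $N_d(y)$ resets at most $2B/d$ times. It never exceeds $L+1$. The number of $d$-alarms at $y$ is thus at most

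$$\frac{8\mu T_y}d+(L+1)\Big(\frac{2B}d+1\Big)\le\frac{8\mu T_y+6LB}d.$$

A $d$-alarm has $X<2d$, and a step without an alarm has $X<\mu$. The total decrease of $f$ is at most $SB$. Hence the total charge is at most

$$17J\mu T+13JLBS.$$

Suppose $R$ runs have been completed and $F$ of them failed. The schedule ensures $R\le2F+2SL$. Since $f\ge f_0-B$, every failed run has charge above $\Lambda$. Therefore

$$68J(m\mu+B)F\le17J\mu m(2F+2SL)+13JLBS.$$

This gives $F\le SL$ and $R\le4SL$, so the cap of $5SL$ runs is never reached.

**Step 3: Saved memories often succeed.** Fix a starting state. Let $E_i$ indicate success of its $i$th run, and let $p_i$ be the success probability given the memory saved for that run. The process $\exp\sum_i(E_i-2p_i)$ is a supermartingale.

Except with probability $e^{-L}$, we therefore have $2\sum_ip_i\ge\sum_iE_i-L$ at all times. If the state finishes after $R_s$ runs, then $\sum_iE_i=R_s/2+L$. The average of its $p_i$ is thus at least $1/4$.

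**Step 4: Every run has total gap at most $3\Lambda$.** Consider any run from a saved memory, including one executed by the output policy. Let $f_t$ be the table before step $t$, and put $e_t=f_t-V^*$. The stopping rule ensures $|e_t|\le B$ before every executed step.

For the last step, (8) gives $q\ge V^*(s)-\beta-B$, and (2) gives $q\le Q^*(s,a)+\mu+B$. Its gap is at most $\mu+\beta+2B\le3B$.

For an earlier step, line 3 and (2) show that, for both $x=y_t$ and $x=s_{t+1}$,

$$\operatorname{gap}(s_t,a_t)\le\mu+\beta-e_{t+1}(s_t)+\gamma\big(f_t(y_t)-V^*(x)\big).$$

Choose $x=s_{t+1}$ if $X_t<B$, and $x=y_t$ otherwise. In both cases the last bracket is at most $2X_t+e_t(s_{t+1})$.

Let $\delta_t$ be the decrease in $\sum_xf(x)$ at this step. Using $\gamma e_t\le e_t+B/H$ and $0\le e_t-e_{t+1}\le\delta_t$, we obtain

$$\operatorname{gap}(s_t,a_t)\le\mu+\beta+\frac BH+2(X_t+\delta_t)+e_{t+1}(s_{t+1})-e_t(s_t).$$

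The charges before the last step sum to at most $\Lambda$. Since $m\le H$ and $H\beta\le B$, telescoping bounds the total gap of the run by $m\mu+7B+2\Lambda\le3\Lambda$.

**Step 5: The loss.** Given the past, each run of the output policy lasts $m$ steps with probability at least $1/4$. Its expected discount factor is thus at most $1-(1-\gamma^m)/4$. By (1) and $1-\gamma^m\ge m/(2H)$,

$$\operatorname{loss}\le\frac{12\Lambda}{1-\gamma^m}\le CJH\Big(\mu+\frac Bm\Big).$$

Finally, $B\le\mu+5\mu HL/n$ and $1/m\le\min\{1,\ 2/H+20L/(An)\}$. These give $B/m\le2\mu+100\mu HL^2/(An^2)$, which proves the bound. The total failure probability is at most $(SA+SAnH+S)e^{-L}<1/10$. ∎

## B. Proofs of Lower Bounds

### B.1 Hidden Failures

Use the family of Section 5.2, with independent uniform hidden actions. At a rewarding state, $Q_{\max}=H$ and $V^*=v:=1/(1-\gamma+\gamma p)$. Every wrong action has gap $\gamma\alpha v$. The MDP is therefore $\mu$-near-deterministic whenever

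$$pH^2+\gamma\alpha H\le\mu.\tag{17}$$

For a policy started at $s$, let $\tilde a_t$ be the actions it would play if no failure ever occurred. Put $\kappa=\gamma(1-p-\alpha)$ and define the probability vector

$$\nu_s(a)=(1-\kappa)\sum_{t\ge0}\kappa^t\Pr(\tilde a_t=a).$$

Every action survives with probability at least $1-p-\alpha$, so (1) gives

$$V^*(s)-V^\pi(s)\ge\frac{\gamma\alpha v}{1-\kappa}\big(1-\nu_s(a_s)\big).\tag{18}$$

*Proof of the lower bound in Theorem 2.* Take $p=0$ and $\alpha=\mu/(\gamma H)$, which satisfy (17). Since $SAn\alpha\le1/4$, we can couple the learner with its execution on the failure-free MDP so that the two agree with probability at least $3/4$.

In the failure-free execution, the output is independent of the hidden actions. Given that output, the events $\nu_s(a_s)\le1/A$ are independent and each has probability at least $1/A$. One of them occurs with probability at least $1-(1-1/A)^{A-1}\ge1/2$.

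With probability at least $1/4$, inequality (18) thus gives loss at least $(1-1/A)\mu H/(1+\mu)$. The same holds for some fixed choice of hidden actions. ∎

**Lemma 2.** If $S\ge2$, then $\mathcal E_{\rm adapt}(n)\ge c\min\{H,\Psi\}$.

*Proof.* Some rewarding state $s$ receives at most $2An$ queries in expectation. Modify the learner to stop with an arbitrary policy rather than exceed $40An$ queries at $s$. This changes its output with probability at most $1/20$.

Let $\mathbb P_a$ be the law of the modified learner's transcript and output given $a_s=a$. Let $\mathbb P_0$ be the law when every action at $s$ fails with probability $p+\alpha$. Under $\mathbb P_0$, a uniformly chosen action at $s$ receives at most $40n$ queries in expectation. We choose parameters so that the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_a)$ is at most $1/4$.

- If $n<H^2/\mu$, take $p=0$ and $\alpha=\min\{\mu/H,\ 1/H,\ 1/(160n)\}$. Coupling bounds the average distance by $40n\alpha\le1/4$.
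- If $n\ge H^2/\mu$, take $p=\mu/(2H^2)$ and $\alpha=\sqrt{p/(640n)}\le p$. A query to $(s,a)$ contributes at most $\alpha^2/(p(1-p))\le1/(320n)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. The average divergence is at most $1/8$, and Pinsker's inequality gives the claim.

Both choices satisfy (17), $p+\alpha\le1/H$, and $\alpha H^2\ge c\min\{H,\Psi\}$.

At most one action has $\nu_s(a)>1/2$. Under $\mathbb P_0$, an independent uniform action therefore has $\nu_s(a)\le1/2$ with probability at least $1/2$. For the original learner, $\nu_s(a_s)\le1/2$ thus holds with probability at least $1/2-1/4-1/20=1/5$. On this event, (18) gives loss at least $\alpha H^2/16$. ∎

### B.2 Hidden Exits

**Lemma 3.** Each $M_{x,a}$ of Section 5.1 is $\mu$-near-deterministic. A descent from the root that reaches a leaf $x'\ne x$ at time $t$ contributes at least $\gamma^t\Delta/2$ to the sum in (1).

*Proof.* Substitution into its defining equation shows that $V_{\max}$ equals $\Delta$ at the goal and $\gamma^{j+1}\Delta$ at the node $j\ge0$ levels above $x$. It is zero at all other tree nodes and, by the choice of $b$, at $e_1$.

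Hence $\bar z$ vanishes except at $(x,a)$, where $\bar z\le\Delta/H$. Any policy plays this pair at most $1/p$ times in expectation. Take any first action and then act greedily with respect to $Q_{\max}$. By (4), the expected return is within $\Delta/(pH)\le\mu$ of $Q_{\max}$ at the first pair. This proves near-determinism.

Since $\gamma pH\ge1$,

$$V^*(x)\ge\frac{\gamma p\Delta}{1-\gamma+\gamma p}\ge\frac\Delta2,\qquad V^*(x')\le V_{\max}(x')=0.$$

The discounted gaps along the deterministic descent telescope to $\gamma^{t-h}V^*(o)-\gamma^tV^*(x')\ge\gamma^t\Delta/2$. ∎

*Proof of the lower bounds in Theorem 1.* Take $K=1$ for a uniform learner and $K=A$ for an adaptive one. By Lemma 2, it suffices to prove the lower bound $c\min\{H,\mu H^2/(Kn^2)\}$.

If $H<24\ell$, then $\mu H^2/(Kn^2)\le1536\,\mu H/n\le1536\,\Psi$, and Lemma 2 already gives this. So assume $H\ge24\ell$.

Draw $(x,a)$ uniformly, and couple the learner's executions on $M_0$ and $M_{x,a}$. A query to $(x,a)$ separates them with probability $p=K/\ell$. A query to $(x,a')$ with $a'\le K$ and $a'\ne a$ separates them with probability $1/\ell$. No other query does.

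In either sampling model, at most $SKn$ queries concern leaf actions $a'\le K$. Summing along the execution on $M_0$ and averaging over $(x,a)$, the probability of separation is at most

$$SKn\Big(\frac p{wK}+\frac1{w\ell}\Big)=\frac{2SKn}{w\ell}\le\frac14.$$

Now run the output policy from the root of $M_0$. A *round* lasts until the next return to the root. Whatever the policy, its expected length is at most $h+2\ell\le3\ell$, because $h\le2L\le n$.

Put $R=\lfloor H/(24\ell)\rfloor$. By Markov's inequality, the first $R$ rounds end by time $H/2$ with probability at least $3/4$. They visit at most $R$ leaves, independently of $x$, so they visit $x$ with probability at most $R/w\le1/4$. Until $x$ is visited, the policy can be given the same trajectory in both MDPs.

In $M_{x,a}$, the policy therefore completes $R$ wrong descents by time $H/2$ with overall probability at least $1/4$. Consequently, with probability at least $1/7$ over $(x,a)$ and training, this event has conditional probability at least $1/8$. The same holds for some fixed $(x,a)$.

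For integers $t\le H/2$, we have $\gamma^t\ge1-t/H\ge1/2$. Lemma 3 then gives, with probability at least $1/7>1/10$,

$$\operatorname{loss}\ge\frac{R\Delta}{32}\ge\frac{H\Delta}{1536\,\ell}\ge c\min\Big\{\frac{\mu H^2}{Kn^2},\ H\Big\}.\qquad∎$$

### B.3 Proof of the Lower Bound in Theorem 5

Put $p=1/(4n)$, $\Delta=pH\mu\le1/2$ and $j=\lceil\log_2H\rceil+1$. Rewards are again listed after subtracting $1/2$, and unused states are absorbing.

- An absorbing goal has reward $\Delta/H$.
- At a state $x$, action 1 has reward zero. It moves to the goal with probability $p$ and otherwise stays. Every other action has reward $-\gamma^2\Delta/2$ and moves to $y_1$.
- States $y_1,\dots,y_{j+1}$ have reward $\gamma\Delta/H$. For $i\le j$, every action at $y_i$ moves to $y_{i+1}$ or $x$ with equal probability. The state $y_{j+1}$ is absorbing.

Here $V_{\max}=\gamma\Delta$ at $x$ and at every $y_i$. Thus $\bar z$ vanishes except at $(x,1)$, where it is at most $\Delta/H$. Near-determinism follows as in Lemma 3.

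With probability at least $1-np-j2^{-n}\ge1/2$, the memory misses the transition from $x$ to the goal and contains every transition $y_i\to y_{i+1}$. On this event, $Q^{\rm bp}(x,a)=\gamma^2\Delta/2$ for $a\ne1$, while $Q^{\rm bp}(x,1)=\gamma V^{\rm bp}(x)$ is smaller. The greedy policy never plays action 1 at $x$.

Since $\gamma pH\ge2$, we have $V^*(x)\ge2\Delta/3$. Also $Q^*(x,a)\le Q_{\max}(x,a)\le\Delta/2$ for $a\ne1$. Every visit to $x$ therefore has gap at least $\Delta/6$.

Start at $x$. For $t\le H/2$, absorption by time $t$ has probability at most $t2^{-j}\le1/4$. If the agent is not absorbed at time $t$, it is at $x$ at time $t$ or $t+1$ with probability at least $1/2$. Summing over even $t\le H/2-1$ shows that the expected discounted number of visits to $x$ is at least $cH$. By (1), the loss is at least $c\mu H^2/n$. ∎
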